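# Anderson mixing accelerates value iteration to an optimal discount-free linear rate

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies value iteration with Anderson mixing on arbitrary finite Markov decision processes. Li proved that Anderson accelerated value iteration (A2VI) converges at the rate $\gamma$, the discount factor. That result holds locally when the optimal policy is unique, and globally with a rejection step and a monotone start. We keep the A2VI update and replace its least-residual weights by a fixed schedule of periodic averaging and one extrapolation. For every window length $k\ge2$, the resulting method converges from every start at a linear rate that depends on neither $\gamma$ nor the rewards. No uniqueness, ergodicity or aperiodicity is assumed. With a window proportional to the Cesàro mixing time $\tau$, which is always finite, $O(\tau\log(2/\varepsilon))$ Bellman evaluations replace the factor $\gamma^t$ in Li's bound by $\varepsilon$. A matching lower bound shows that this count is optimal among span methods whenever $2\le\tau\le1/(1-\gamma)$.

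**Keywords** value iteration, Anderson acceleration, multichain Markov decision processes, mixing time, linear convergence

## 1 Introduction

Many planning and reinforcement learning algorithms are built on value iteration (VI) [1]. Each step of VI is cheap, but it is only guaranteed to shrink the error by the discount factor $\gamma$. The cost of one digit of accuracy therefore grows like $1/(1-\gamma)$.

Anderson mixing [2, 3] tries to lower this cost by combining recent iterates. Geist and Scherrer [4] applied it to VI. Li [5] introduced A2VI, which applies the Bellman operator $\Gamma$ after mixing, and proved that

$$\|v^{(t)}-v^*\|_\infty\le\frac{\gamma^t}{1-\gamma}\,\|\Gamma(v^{(0)})-v^{(0)}\|_\infty. \tag{1}$$

Theorem 1 of [5] assumes a unique optimal policy and a start near $v^*$. Theorem 2 of [5] assumes a rejection step and $\Gamma(v^{(0)})\ge v^{(0)}$. In both cases the guaranteed rate is that of VI.

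Any substantially better rate must depend on the transition kernel [6, 7]. Rates that stay away from $1$ as $\gamma\to1$ are known under ergodicity or spectral assumptions [8–11]. For average rewards, Zurek and Chen [12] obtained global linear rates that are uniform over the rewards in the unichain case. For general multichain models, the known guarantees without a discount are sublinear [13, 14] or asymptotic [15].

In this paper, we prove a global, nonasymptotic, discount-free linear rate for every finite model. Let $\tau$ be the largest Cesàro mixing time of a deterministic policy.

- With any window $k\ge2$ and preset weights, the factor $\gamma^t$ in (1) is replaced by one that decays like $\exp(-\Omega(t/(k+\tau^2/k)))$. For $k$ proportional to $\tau$, this is $\exp(-\Omega(t/\tau))$ with absolute constants (Theorem 1).
- A variant that does not know $\tau$ attains the rate $\exp(-\Omega(t/\tau))$ and also satisfies (1) at every step (Theorem 2).
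- The bounds of Theorem 1 with $k$ proportional to $\tau$ are optimal among span methods. Moreover, $\tau$ cannot be replaced by the mixing time of the optimal policy (Theorem 3).

The weights have to be changed: the original rule can reproduce VI exactly, for every $\gamma$, on one fixed model (Proposition 1).

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite Markov decision process (MDP) with $0<\gamma<1$. Policies are stationary and deterministic. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$ and value $v^\pi$. We write $P_ax(s)=\sum_{s'}P(s'\mid s,a)x(s')$.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm. Vector inequalities are componentwise, and a scalar added to a vector is added to every component. For a trajectory $s_0,s_1,\dots$, the hitting time of a set $A$ is $\zeta_A=\min\{t\ge0:s_t\in A\}$.

### 2.1 Value iteration

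The Bellman operator and its residual are
$$\Gamma(v)=\max_\pi(r_\pi+\gamma P_\pi v),\qquad B(v)=\Gamma(v)-v.$$
The operator $\Gamma$ is monotone and componentwise convex, and $\Gamma(v+a)=\Gamma(v)+\gamma a$ for scalars $a$. It is a $\gamma$-contraction with fixed point $v^*$. Hence

$$(1-\gamma)\|v-v^*\|\le\|B(v)\|\le2\|v-v^*\|,\qquad \|B(\Gamma(v))\|\le\gamma\|B(v)\|. \tag{2}$$

### 2.2 Anderson mixing

A2VI with window $k$ uses the update

$$v^{(t)}=\Gamma\Big(\sum_{i=1}^k\alpha_i^{(t)}v^{(t-i)}\Big),\qquad\sum_{i=1}^k\alpha_i^{(t)}=1. \tag{3}$$

In [5], the steps with $t<k$ are VI steps, and afterwards

$$\alpha^{(t)}\in\operatorname*{argmin}_{\alpha\in\Lambda,\ \sum_i\alpha_i=1}\Big\|\sum_{i=1}^k\alpha_iB(v^{(t-i)})\Big\|. \tag{4}$$

The set $\Lambda$ is $\mathbb R^k$, a box, the convex weights, or the extrapolation weights ($\alpha_1\ge1$ and $\alpha_i\le0$ for $i\ge2$).

### 2.3 Cesàro mixing time

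We use the following facts about finite chains [1, Appendix A]. The limit $P_\pi^\infty=\lim_n\frac1n\sum_{i<n}P_\pi^i$ exists and satisfies $P_\pi P_\pi^\infty=P_\pi^\infty P_\pi=(P_\pi^\infty)^2=P_\pi^\infty$. The deviation matrix $H_\pi=(I-P_\pi+P_\pi^\infty)^{-1}-P_\pi^\infty$ exists and satisfies
$$(I-P_\pi)H_\pi=H_\pi(I-P_\pi)=I-P_\pi^\infty,\qquad P_\pi^\infty H_\pi=0.$$

The *Cesàro mixing time* $\tau$ is the least positive integer such that

$$\Big|\sum_{i=0}^{n-1}\big(P_\pi^i(s,A)-P_\pi^\infty(s,A)\big)\Big|\le\tau\quad\text{for all }\pi,\ n,\ s\text{ and }A\subseteq\mathcal S. \tag{5}$$

Since $\sum_{i<n}(P_\pi^i-P_\pi^\infty)=(I-P_\pi^n)H_\pi$, the number $\tau$ is finite for every MDP, including periodic and multichain ones. It depends only on $P$. Averaging this identity over $n$ gives $|H_\pi\mathbf 1_A|\le\tau$, and so $\|H_\pi\|\le2\tau$.

For deterministic transitions, $\tau\le|\mathcal S|$. If every policy has total variation mixing time at most $t_{\rm mix}\ge1$, then $\tau\le2t_{\rm mix}$.

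## 3 Scheduled Anderson accelerated value iteration

The schedule is motivated by the case of a single policy. There, VI is slow on the eigenvalues of $P_\pi$ that have modulus one. Averaging damps those that differ from $1$. The remaining slow error is multiplied by exactly $\gamma$ at each step, so one extrapolation cancels it on all recurrent classes at once. Section 4 shows that this plan succeeds even when the greedy policy keeps changing.

### 3.1 The algorithm

Let $k\ge2$ be even; with an odd window, discard the oldest entry. Define
$$\alpha^{\rm avg}_i=\frac{(1-\gamma)\gamma^{i-1}}{1-\gamma^k}\quad(1\le i\le k),\qquad \alpha^{\rm ext}=\frac{(1,0,\dots,0,-\gamma^{k-1})}{1-\gamma^{k-1}}.$$
These are convex weights and extrapolation weights, respectively.

**Algorithm 1** Scheduled A2VI

```
Input: v(0), an even k ≥ 2, an integer N ≥ 1.  Set T = 2k(2N+1).
for t = 1, ..., T do
    if t = T/2 + 1 then            apply (3) with weights α^ext
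    else if t ≡ k+1 (mod 2k) then  apply (3) with weights α^avg
    else                           v(t) = Γ(v(t−1))
Return v(T) and a policy that is greedy for it.
```

The run consists of $2N+1$ blocks of length $2k$. Each block contains one mixing step, and only the middle block extrapolates. Every iteration evaluates $\Gamma$ once.

### 3.2 Comparison with A2VI and VI

The rate in (1) cannot be improved for the rule (4), even when $\tau$ is bounded.

**Proposition 1.** For each $k$ there is a one-action MDP with $\tau\le2^k$ that has the following property. For every $\gamma$ and every $\Lambda$ containing $(1,0,\dots,0)$, the method (3)–(4) started at $0$ coincides with VI, and $\|v^{(t)}-v^*\|=\gamma^t\|v^*\|>0$.

*Proof.* Take the cycle $s\mapsto s+1$ on $2^k$ states. Let $r$ be a binary de Bruijn sequence of order $k$, so that every binary word of length $k$ occurs along the cycle.

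If all steps before $t$ are VI steps, then $B(v^{(t-i)})(s)=\gamma^{t-i}r(s+t-i)$. Given $\alpha$, choose $s$ such that $r(s+t-i)=1$ exactly when $\alpha_i>0$. The objective in (4) is then at least $\sum_i\alpha_i^+\gamma^{t-i}\ge\gamma^{t-1}$. Equality forces $\alpha=(1,0,\dots,0)$, and this choice attains it. Thus step $t$ is also a VI step. The error formula follows because $P$ is a permutation matrix. ∎

This example has a unique policy and satisfies $\Gamma(0)\ge0$. Scaling $r$ puts the start arbitrarily close to $v^*$.

## 4 Theoretical analysis

We begin with two lemmas about the transition kernel. For a policy $\pi$ and a set $Y$, define the exit time
$$\operatorname{ex}_\pi(Y)=\max_{s\in Y}\mathbb E_s^\pi\zeta_{\mathcal S\setminus Y}\in[0,\infty],\qquad \operatorname{ex}_\pi(\emptyset)=0.$$

**Lemma 1.** For every policy $\pi$:

(i) the expected number of visits to transient states is at most $\tau$;

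(ii) if $X$ is closed under $\pi$ and $P_\pi^\infty(s,A)\ge1/2$ for all $s\in X$, then $\mathbb E_s^\pi\zeta_A\le4\tau$ for all $s\in X$;

(iii) if $A$ lies in a recurrent class with stationary law $\mu$ and $\operatorname{ex}_\pi(A)>4\tau$, then $\mu(A)>1/2$.

*Proof.* For (i), apply (5) to the set of transient states.

For (ii), let $g=H_\pi\mathbf 1_A$. Then $|g|\le\tau$, and $P_\pi g-g=P_\pi^\infty\mathbf 1_A-\mathbf 1_A\ge1/2$ on $X\setminus A$. Optional stopping gives $\frac12\mathbb E_s^\pi\min(\zeta_A,n)\le2\tau$ for all $n$.

If (iii) failed, then (ii), applied to the recurrent class and the target $\mathcal S\setminus A$, would give $\operatorname{ex}_\pi(A)\le4\tau$. ∎

The next lemma replaces an ergodicity assumption. If one policy lingers in a set, then part of that set attracts every choice of actions.

**Lemma 2.** Suppose that $\operatorname{ex}_\sigma(Y)>13\tau$. Then there are a nonempty set $K\subseteq Y$, a set $X\supseteq K$ and a function $\varphi:X\to[0,4\tau]$ such that:

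(i) $X$ is closed under $\sigma$, and no action at a state of $X\setminus K$ leads out of $X$;

(ii) $\varphi=0$ on $K$, and $\varphi(s)\ge1+P_a\varphi(s)$ for all $s\in X\setminus K$ and all $a$.

*Proof.* We first construct $K$. By Lemma 1(i) and the strong Markov property, some recurrent class $C$ of $\sigma$ has $\operatorname{ex}_\sigma(Y\cap C)>12\tau$. List the strongly connected components $K_1,\dots,K_l$ of the transition graph of $\sigma$ induced on $Y\cap C$, so that no edge leads to an earlier component.

Let $i$ be the least index with $\operatorname{ex}_\sigma(K_1\cup\dots\cup K_i)>4\tau$. The union of the components before $K_i$ has exit time at most $4\tau$, by minimality. So does the union of the components after $K_i$, by Lemma 1(iii), since two disjoint sets cannot both have mass above $1/2$. A trajectory that stays in $Y\cap C$ passes through these three parts in order. Hence $K=K_i$ has $\operatorname{ex}_\sigma(K)>4\tau$.

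Let $\Pi_K$ be the set of policies that agree with $\sigma$ on $K$. Under any $\pi\in\Pi_K$, the states of $K$ communicate and $\operatorname{ex}_\pi(K)>4\tau$. By Lemma 1(i) and (iii), $K$ lies in a recurrent class $C_\pi$ and has stationary mass above $1/2$.

Let $X$ consist of $K$ and all states reachable from it by using $\sigma$ on $K$ and arbitrary actions elsewhere. Then (i) holds. We claim that, for $\pi\in\Pi_K$, no recurrent class $C'\ne C_\pi$ meets $X$.

Otherwise, take a shortest path of the allowed kind from $K$ to $C'$. Its interior states are distinct and lie outside $K\cup C'$. Change $\pi$ at those states to the actions used by the path. The new policy belongs to $\Pi_K$, keeps $C'$ closed, and can reach $C'$ from $K$. This makes $K$ transient, which is a contradiction.

It follows that $P_\pi^\infty(s,K)>1/2$ on $X$. By Lemma 1(ii), $\varphi_\pi(s)=\mathbb E_s^\pi\zeta_K\le4\tau$ on $X$ for every $\pi\in\Pi_K$. Choose $\pi\in\Pi_K$ to maximize $\sum_{s\in X}\varphi_\pi(s)$, and put $\varphi=\varphi_\pi$.

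Suppose that (ii) fails at $(s,a)$, and let $\pi'$ be $\pi$ with action $a$ at $s$. Then $\varphi\le1+P_{\pi'}\varphi$ on $X\setminus K$, strictly at $s$. Since $\pi'$ reaches $K$ almost surely, iterating gives $\varphi\le\varphi_{\pi'}$, strictly at $s$. This contradicts maximality. ∎

We now pass to the error $e=v-v^*$. Let $\Delta(s,a)=v^*(s)-r(s,a)-\gamma P_av^*(s)\ge0$, and define
$$Ge=\Gamma(v^*+e)-v^*=\max_\pi(\gamma P_\pi e-\Delta_\pi).$$
The map $G$ and its iterates are monotone and convex, and $G(e+a)=Ge+\gamma a$. Since $G0=0$, we also have $G(\lambda e)\le\lambda Ge$ for $0\le\lambda\le1$.

An averaging block of Algorithm 1 maps $e$ to $\Phi e$, where
$$\Phi e=G^k\bar e,\qquad \bar e=\frac1W\sum_{i=1}^k\gamma^{-i}G^ie,\qquad W=\sum_{i=1}^k\gamma^{-i}\ge k.$$
Put $c=k\gamma^k/W\le\gamma^k$.

Our potential measures the distance to the set $\mathcal W=\{w:Gw\le\gamma w\}$. This set is convex, contains the constant vectors, and is closed under pointwise infima of families bounded below. Hence every $e$ has a least majorant $Re\in\mathcal W$. Define
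$$D(e)=\|Re-e\|,\qquad U_j(e)=\|(\gamma^{-j}G^je-e)^+\|,\qquad U=U_1.$$

**Lemma 3.** The following properties hold:

(i) $U_j(e)\le D(e)\le2\|e\|$;

(ii) each $f\in\{D,U_0,U_1,\dots\}$ is convex and satisfies $f(Ge)\le\gamma f(e)$ and $f(\Phi e)\le cf(e)$;

(iii) the vectors $y_i=\gamma^{-i}G^ie$ satisfy $y_j\le y_i+U_{j-i}(e)$ for $j\ge i$.

*Proof.* If $w\in\mathcal W$, then $G(Gw)\le G(\gamma w)\le\gamma Gw$, so $Gw\in\mathcal W$. Take $w=Re$. Then
$$G^je\le G^jw\le\gamma^jw\le\gamma^j(e+D(e)).$$
Also $Re\le\max_se(s)$. This proves (i).

The inequalities $Ge\le Gw\le Ge+\gamma D(e)$ give $D(Ge)\le\gamma D(e)$. Applying $G$ to $G^je\le\gamma^j(e+U_j(e))$ gives $G^j(Ge)\le\gamma^j(Ge+\gamma U_j(e))$, so $U_j(Ge)\le\gamma U_j(e)$. Convexity of $D$ follows from that of $\mathcal W$, and convexity of $U_j$ from that of $G^j$. These facts imply the bound for $\Phi$, which proves (ii).

Finally, $y_j-y_i\le\gamma^{-i}U_{j-i}(G^ie)\le U_{j-i}(e)$. ∎

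Averaging makes $U$ small compared with $D$. The proof is a random-walk comparison, in the spirit of the analysis of averaged iterations in [16].

**Lemma 4.** We have $U(\bar e)\le D(e)/k$. For $n\ge1$, we have $U(\Phi^ne)\le2c^nD(e)/(k\sqrt n)$.

*Proof.* Fix $j$, and let $\kappa$ be a permutation of $\{1,\dots,k\}$ with $\kappa(i)\le i+j$ for all $i$. Convexity and Lemma 3(iii) give

$$\gamma^{-j}G^j\bar e-\bar e\le\frac1W\sum_{i=1}^k(y_{i+j}-y_{\kappa(i)})\le\frac1W\sum_{i=1}^kU_{i+j-\kappa(i)}(e). \tag{6}$$

For $j=1$, take $\kappa(i)=i+1$ for $i<k$ and $\kappa(k)=1$. This yields $U(\bar e)\le U_k(e)/W\le D(e)/k$.

Put $\delta_n(j)=c^{-n}U_j(\Phi^ne)$. The same permutation and Lemma 3(ii) give $\delta_{n+1}(1)\le\delta_n(k)/k$. When $j\ge k/2$, let $\kappa$ exchange the two halves of $\{1,\dots,k\}$. Then (6) gives
$$\delta_{n+1}(j)\le\tfrac12\delta_n(j-k/2)+\tfrac12\delta_n(j+k/2).$$

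We have $\delta_n(0)=0$ and $\delta_0(j)\le D(e)$. Thus $\delta_n(k)$ is at most $D(e)$ times the probability that a simple random walk from $2$ avoids $0$ for $n$ steps. By reflection, this probability is at most $2\binom{n}{\lfloor n/2\rfloor}2^{-n}\le2/\sqrt{n+1}$. The second claim follows. ∎

To bound $D$ in turn, we use a standard property of least majorants from optimal stopping [17]. For $\lambda>0$, let
$$F_\lambda x=\max_\pi(P_\pi x-\lambda\Delta_\pi).$$
This is nonincreasing in $\lambda$, and $G(ax)=\gamma aF_{1/(\gamma a)}x$ for $a>0$.

**Lemma 5.** Let $\psi$ be the least vector with $\psi\ge x$ and $F_\lambda\psi\le\psi$, and let $Z=\{s:\psi(s)=x(s)\}$. There is a policy $\sigma$ that reaches $Z$ almost surely from every state and satisfies $\psi=P_\sigma\psi-\lambda\Delta_\sigma$ outside $Z$.

*Proof.* Call $a$ tight at $s$ if $\psi(s)=P_a\psi(s)-\lambda\Delta(s,a)$. Let $A$ be the set of states outside $Z$ from which no path of tight actions leads to $Z$. Tight actions at states of $A$ stay in $A$. Therefore $\psi-\epsilon\mathbf 1_A$ satisfies both defining inequalities for small $\epsilon>0$, and minimality gives $A=\emptyset$. Outside $Z$, let $\sigma$ choose the first action of a shortest tight path to $Z$. On $Z$, define it arbitrarily. ∎

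The first consequence bounds $D$ by the Bellman residual, without a factor $1/(1-\gamma)$.

**Lemma 6.** For every $v$, we have $D(v-v^*)\le34\tau\|B(v)\|/\gamma$.

*Proof.* Put $e=v-v^*$, $\lambda=1/\gamma$ and $\eta=\|F_\lambda e-e\|$. By (2),
$$\eta=\|B(v)+(1-\gamma)e\|/\gamma\le2\|B(v)\|/\gamma.$$
Apply Lemma 5 with $x=e$ and $\psi=Re$, and let $h=\psi-e$. Let $\nu$ be a policy attaining $F_\lambda e$. Then
$$P_\sigma h\ge\psi-F_\lambda e\ge h-\eta\ \text{ outside }Z,\qquad P_\nu h\le\psi-F_\lambda e\le h+\eta\ \text{ everywhere}.$$

Let $Y=\{h>4\tau\eta\}$, which is disjoint from $Z$. Suppose that $\operatorname{ex}_\sigma(Y)>13\tau$, and take $K,X,\varphi$ from Lemma 2. Since $X$ is closed under $\sigma$, it contains a state $s\in Z$. From $s$, the policy $\nu$ reaches $K$ in expected time at most $\varphi(s)\le4\tau$. Optional stopping gives $\mathbb E_s^\nu h(s_{\zeta_K})\le4\tau\eta$, which contradicts $K\subseteq Y$.

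Hence $\operatorname{ex}_\sigma(Y)\le13\tau$. Stopping the chain of $\sigma$ when it leaves $Y$ gives $h\le4\tau\eta+13\tau\eta=17\tau\eta$. ∎

The second consequence is the main estimate. It needs only the one-sided quantity $U$, so some components of the iterates may still be falling quickly.

**Lemma 7.** Let $\Psi$ be either $G^n$, or $\Phi^l$ with $n=2kl$, where $n\ge1$. Then
$$D(\Psi e)\le(n+13\tau)\,U(e)+\frac{8\tau}{n}D(e).$$

*Proof.* Write $u=U(e)$, $d=D(e)$, $w=Re$ and $\theta=nu+8\tau d/n$.

*Step 1: normalization.* Let $e_0=e,\dots,e_n=\Psi e$ be the errors along the $n$ iterations. Let $c_0=1,c_1,\dots,c_n$ follow the same recursion, with $G$ replaced by multiplication by $\gamma$. Since $c\le\gamma^k$, we have $c_n\le c_t\le\gamma$ for $1\le t\le n$. The vectors $x_t=e_t/c_t$ satisfy
$$x_t=F_{\lambda_t}\tilde x_t,\qquad \frac1\gamma\le\lambda_t=\frac1{c_t}\le\lambda:=\frac1{\gamma c_n}.$$
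Here $\tilde x_t=x_{t-1}$ at a VI step, and $\tilde x_t$ is the arithmetic mean of $x_{t-1},\dots,x_{t-k}$ at an averaging step. We claim that

$$x_t\le x_0+tu,\qquad x_n\le x_t+(n-t)u\qquad(0\le t\le n). \tag{7}$$

The first inequality follows by induction from $F_{\lambda_t}x_0\le F_{1/\gamma}x_0\le x_0+u$.

For the second, Lemma 3(ii) gives $U(e_t)\le c_tu$, so $x_t\le x_{t-1}+u$ at every VI step. For a block starting at time $b$, put $y_i=G^ie_b/(\gamma^ic_b)$. Then $y_{i+1}\le y_i+u$ and $x_{b+k}=y_k$. Convexity of $G^k$ gives
$$x_{b+2k}\le\frac1k\sum_{i=1}^ky_{k+i}\le x_{b+k}+ku.$$
Chaining these inequalities proves (7).

*Step 2: reduction to time zero.* The vector $\psi=Re_n/c_n$ is the least one with $\psi\ge x_n$ and $F_\lambda\psi\le\psi$. Take $Z$ and $\sigma$ from Lemma 5, and put $q_t=\psi-x_t$.

On $Z$, (7) gives $q_t\le nu$. Outside $Z$, the inequality $\lambda_t\le\lambda$ gives $q_t\le P_\sigma(\psi-\tilde x_t)$ for $t\ge1$. By induction on $t$,

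$$D(\Psi e)=c_n\max_sq_n(s)\le\max\{nu,\ \max_sq_0(s)\}. \tag{8}$$

Outside $Z$ we also have

$$P_\sigma q_0\ge\psi-F_\lambda x_0\ge q_0-u. \tag{9}$$

*Step 3: the set $Y=\{q_0>\theta\}$ has $\operatorname{ex}_\sigma(Y)\le13\tau$.* Suppose otherwise, and take $K,X,\varphi$ from Lemma 2. Let $\ell=\min_K(w-x_0)\in[0,d]$. On $X$, define
$$p_0=\mathbf 1_{X\setminus K},\qquad p_{j+1}=\mathbf 1_{X\setminus K}\max_aP_ap_j.$$
These functions take values in $[0,1]$ and are nonincreasing in $j$. They satisfy $(j+1)p_j\le\varphi$. This is clear for $j=0$, and the induction step on $X\setminus K$ is $(j+2)P_ap_j\le P_a\varphi+1\le\varphi$.

Say that a vector $x$ has *level $j$* if
$$x\le w-\ell+nu+\ell p_j\quad\text{on }X.$$
The vector $x_0$ has level $0$. If $\tilde x_t$ has level $j$, then $x_t$ has level $j+1$. On $K$ this follows from (7). On $X\setminus K$ it follows from Lemma 2(i) and $F_{\lambda_t}w\le w$.

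A vector of level $j$ also has every lower level, and a mean of vectors of level $j$ has level $j$. So a VI step raises the level by one, and a block raises it by at least $k$. In either case $x_n$ has a level $j\ge n/2$. Since then $p_j\le8\tau/n$, we obtain $x_n-w\le\theta-\ell$ on $X$.

It follows that $\psi-w\le\theta-\ell$ on $X\cap Z$. Outside $Z$ we have $\psi-w\le P_\sigma(\psi-w)$, because $F_\lambda w\le w$. The policy $\sigma$ stays in $X$ and reaches $Z$ almost surely, so $\psi-w\le\theta-\ell$ on all of $X$. At a state of $K$ where $w-x_0=\ell$, this says that $q_0\le\theta$. That contradicts $K\subseteq Y$.

*Step 4: conclusion.* The set $Y$ is disjoint from $Z$. Optional stopping at the exit from $Y$, using (9) and Step 3, gives $q_0\le\theta+13\tau u$. Now apply (8). ∎

Lemmas 4 and 7 together make the potential contract. Define

$$m=\lceil\tau/k\rceil,\qquad L=\begin{cases}1,&k\ge180\tau,\\ 2^{17}m^2,&\text{otherwise.}\end{cases} \tag{10}$$

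**Lemma 8.** For every $e$, we have $D(\Phi^Le)\le D(e)/2$.

*Proof.* Suppose that $k\ge180\tau$. Then $U(\bar e)\le D(e)/(180\tau)$ and $D(\bar e)\le D(e)$. Lemma 7 with $\Psi=G^{32\tau}$ gives $D(G^{32\tau}\bar e)\le D(e)/2$. The remaining steps of the block do not increase $D$.

Otherwise, let $e'=\Phi^{(360m)^2}e$. Lemmas 3 and 4 give $D(e')\le D(e)$ and $U(e')\le D(e)/(180km)$. Lemma 7 with $\Psi=\Phi^{16m}$ and $n=32km$ gives
$$D(\Phi^{16m}e')\le45km\,U(e')+D(e')/4\le D(e)/2.$$
Finally, $(360m)^2+16m\le2^{17}m^2$. ∎

We can now prove the main result.

**Theorem 1.** For every finite MDP, every $v^{(0)}$, every even $k\ge2$ and every $N\ge1$, Algorithm 1 uses $T=2k(2N+1)$ evaluations of $\Gamma$. With $m$ and $L$ as in (10), its output satisfies:

(i) $\displaystyle\|v^{(T)}-v^*\|\le\frac{136\max\{m,N\}\,2^{-N/L}}{1-\gamma}\,\|\Gamma(v^{(0)})-v^{(0)}\|$;

(ii) $\displaystyle\|v^{(T)}-v^*\|\le\frac{16\cdot2^{-N/L}}{k(1-\gamma)}\,\|v^{(0)}-v^*\|$.

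*Proof.* Put $e_0=v^{(0)}-v^*$, $b_0=\|B(v^{(0)})\|$, $e=\Phi^Ne_0$ and $y_i=\gamma^{-i}G^ie$. The extrapolated point has error
$$z=\frac{G^ke-\gamma^{k-1}Ge}{1-\gamma^{k-1}}=\omega(y_k-y_1),\qquad \omega=\frac{\gamma^k}{1-\gamma^{k-1}}\le\frac{\gamma^2}{(k-1)(1-\gamma)}.$$
The final error is $e_T=\Phi^NG^kz$. We bound it from above and from below.

For the upper bound, Lemmas 4 and 8 give
$$U(e)\le\frac2kD(\Phi^{N-1}e_0)\le\frac4k\,2^{-N/L}D(e_0).$$
Lemma 3(iii) gives $z\le\omega(k-1)U(e)$. Both $G$ and $\Phi$ preserve upper bounds by nonnegative constants. Therefore

$$e_T\le\frac{4\gamma^2\,2^{-N/L}}{k(1-\gamma)}D(e_0). \tag{11}$$

For the lower bound, let $P_*$ be the transition matrix of any optimal policy, with deviation matrix $H_*$. Put $M=P_*^k\cdot\frac1k\sum_{i=1}^kP_*^i$. Since $Gx\ge\gamma P_*x$, we have $\Phi x\ge cMx$ and $y_k\ge P_*^{k-1}y_1$. The last inequality implies $P_*^\infty z\ge0$. Hence
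$$e_T\ge c^N\gamma^kM^NP_*^kz\ge c^N\gamma^k(M^NP_*^k-P_*^\infty)z.$$

Apply Lemmas 3(i) and 4 to $\pm x$ in the one-action MDP with matrix $P_*$. In that MDP, $\Phi=cM$ and $U(x)=\|(P_*x-x)^+\|$. This gives $\|(I-P_*)M^L\|\le4/(k\sqrt L)$, and so
$$\|M^L-P_*^\infty\|=\|H_*(I-P_*)M^L\|\le\frac{8\tau}{k\sqrt L}\le\frac12.$$
For $j\ge1$ we have $M^{jL}-P_*^\infty=(M^L-P_*^\infty)^j$. Thus $\|M^NP_*^k-P_*^\infty\|\le2\cdot2^{-\lfloor N/L\rfloor}$, and

$$e_T\ge-4\cdot2^{-N/L}\|z\|. \tag{12}$$

It remains to bound $\|z\|$. Since $\|y_i\|\le\|e\|\le\|e_0\|$,

$$\|z\|\le2\omega\|e_0\|\le\frac{4\|e_0\|}{k(1-\gamma)}. \tag{13}$$

Together with $D(e_0)\le2\|e_0\|$, (11)–(13) prove (ii).

For (i), note that all weights up to time $T/2$ are convex. Since $\|\Gamma(v)-v^{(0)}\|\le\|v-v^{(0)}\|+b_0$, induction gives $\|v^{(t)}-v^{(0)}\|\le tb_0$ for $t\le T/2$. Hence $\|G^ke-Ge\|\le Tb_0$. Writing $z=G^ke+(\omega/\gamma)(G^ke-Ge)$ and using (2), we get
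$$\|z\|\le\Big(1+\frac{2T}{k}\Big)\frac{b_0}{1-\gamma}\le\frac{13Nb_0}{1-\gamma}.$$
Substituting this into (12), and Lemma 6 into (11), yields
$$-\frac{52N\,2^{-N/L}}{1-\gamma}b_0\le e_T\le\frac{136m\,2^{-N/L}}{1-\gamma}b_0.$$
This proves (i). ∎

For $0<\varepsilon<1$, Theorem 1(i) replaces the factor $\gamma^t$ in (1) by $\varepsilon$ after
$$O\Big(\Big(k+\frac{\tau^2}{k}\Big)\log\frac{2m}{\varepsilon}\Big)$$
evaluations. With $k=180\tau$, this is $O(\tau\log(2/\varepsilon))$. The hidden constants are absolute, so the discount factor does not enter even logarithmically.

In the local setting of [5, Theorem 1], only optimal policies matter, and there may be several of them.

**Corollary 1.** Let $\Delta_{\min}$ be the least positive value of $\Delta(s,a)$, or $\infty$ if there is none. If $\|v^{(0)}-v^*\|\le(1-\gamma)\Delta_{\min}/4$, then Theorem 1 holds with (5) restricted to optimal policies.

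*Proof.* By (13), every point at which $\Gamma$ is evaluated has error at most $2\|e_0\|/(1-\gamma)\le\Delta_{\min}/2$. At such points, only actions with $\Delta(s,a)=0$ attain the maximum in $G$. The run is therefore unchanged if every other action is replaced by a copy of an optimal one. Apply Theorem 1 to the resulting MDP. ∎

The best window depends on $\tau$. Algorithm 2 finds a suitable window by doubling and keeps VI as a fallback. Apart from one initial evaluation, it uses two evaluations of $\Gamma$ per iteration, as does the mixing step of [5, Algorithm 1].

**Algorithm 2** Scheduled A2VI with an adaptive window

```
Input: v(0).  Set t = 0, k = 2, N = ⌈log₂(32/(1−γ)³)⌉.
repeat (one epoch)
    u = v(t);  y = output of Algorithm 1 from u with parameters k, N
    repeat 2k(2N+1)+1 times:  t = t+1;  v(t) = Γ(v(t−1))
    if ‖B(y)‖ < ‖B(v(t))‖ then v(t) = y
    if ‖B(y)‖ > (1−γ)‖B(u)‖/2 then k = 2k
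```

**Theorem 2.** For every finite MDP, every $v^{(0)}$ and every $t\ge1$, Algorithm 2 satisfies:

(i) $\|B(v^{(t)})\|\le\gamma\|B(v^{(t-1)})\|$;

(ii) $\displaystyle\|v^{(t)}-v^*\|\le\frac1{1-\gamma}\min\Big\{\gamma^t,\ \frac{4\cdot2^{-t/(2^{14}\tau)}}{(1-\gamma)^2}\Big\}\|B(v^{(0)})\|$.

*Proof.* Property (i) follows from (2), because a replacement only lowers the residual. It gives the first term in (ii).

Put $\beta=(1-\gamma)/2$, and call an epoch successful if $\|B(y)\|\le\beta\|B(u)\|$. If $k\ge180\tau$, then (2) and Theorem 1(ii) give
$$\|B(y)\|\le\frac{32\cdot2^{-N}}{k(1-\gamma)^2}\|B(u)\|\le\beta\|B(u)\|.$$
So the unsuccessful epochs use distinct powers of two below $180\tau$ as windows, and every window is below $360\tau$.

An epoch has length at most $7kN\le42k\log_2(1/\beta)$. Thus $\ell=2^{14}\tau\log_2(1/\beta)$ bounds both the length of any epoch and the total length of the unsuccessful epochs. By time $t$, at least $t/\ell-2$ successful epochs have ended. Therefore $\|B(v^{(t)})\|\le\beta^{t/\ell-2}\|B(v^{(0)})\|$, and (2) gives the second term in (ii). ∎

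## 5 Extension to average rewards

Because the rate does not depend on $\gamma$, it carries over to multichain average-reward problems. The gain of a policy is $g^\pi=P_\pi^\infty r_\pi$.

**Corollary 2.** Suppose that the rewards lie in $[0,1]$, that $\tau$ is known, and that $0<\varepsilon<1$. With $O(\tau\log(2\tau/\varepsilon))$ evaluations, Algorithm 1 finds a policy $\pi$ such that $g^\pi\ge g^{\pi'}-\varepsilon$ for every policy $\pi'$.

*Proof.* Summation by parts gives
$$v^\pi-\frac{g^\pi}{1-\gamma}=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\sum_{i<n}(P_\pi^i-P_\pi^\infty)r_\pi.$$
The vector $r_\pi$ is a convex combination of indicators. Hence (5) implies $\|(1-\gamma)v^\pi-g^\pi\|\le(1-\gamma)\tau$ for every policy.

Take $1-\gamma=\varepsilon/(4\tau)$, $k=180\tau$ and $v^{(0)}=0$. By Theorem 1(i), some $N=O(\log(2\tau/\varepsilon))$ gives $\|v^{(T)}-v^*\|\le\varepsilon/4$. A greedy policy $\pi$ then satisfies $r_\pi+\gamma P_\pi v^*\ge v^*-\varepsilon/2$, so $(1-\gamma)(v^*-v^\pi)\le\varepsilon/2$. Therefore
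$$g^\pi\ge(1-\gamma)v^*-3\varepsilon/4\ge g^{\pi'}-\varepsilon.\qquad∎$$

## 6 Lower bounds

A *span method* chooses each evaluation point, and its output, from
$$v^{(0)}+\operatorname{span}\{\mathbf 1,\ \text{the residuals evaluated so far}\}.$$
The coefficients are arbitrary and may depend on the whole MDP. This class contains (3) with any weights and any window, with or without rejection. It also contains momentum, anchoring and corrections by constant vectors. The examples below adapt the chain constructions of [6, 7].

**Theorem 3.** Let $t\ge1$ and $\tau_0\ge2$ be integers, and let $\gamma\ge1-1/\tau_0$. For each statement below, there are an MDP and a start $v^{(0)}\ne v^*$ such that the statement holds for the output $v$ of every span method with $t$ evaluations.

(i) We have $\tau\le\tau_0$ and $\displaystyle\|v-v^*\|\ge\frac{16^{-t/\tau_0}}{2(1-\gamma)}\|B(v^{(0)})\|$.

(ii) We have $\tau\le\tau_0$ and $\displaystyle\|v-v^*\|\ge\frac14\min\Big\{1,\frac{32^{-t/\tau_0}}{\tau_0(1-\gamma)}\Big\}\|v^{(0)}-v^*\|$.

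(iii) Every optimal policy reaches an absorbing state within one step, and $\displaystyle\|v-v^*\|\ge\frac{\gamma^t}{4(1-\gamma)}\|B(v^{(0)})\|$.

*Proof.* Put $p=1-1/\tau_0$, so that $(\gamma p)^t\ge16^{-t/\tau_0}$. The first two examples have one action, and the probability of not being absorbed by time $i$ is at most $p^i$. Thus $|P^i(s,A)-P^\infty(s,A)|\le p^i$, and $\tau\le\tau_0$.

(i) Take states $o,1,\dots,t+1$, with $o$ and $1$ absorbing. State $i\ge2$ moves to $i-1$ with probability $p$, and to $o$ otherwise. The reward is $1$ at state $1$ and $0$ elsewhere. Let $v^{(0)}=0$, so that $\|B(v^{(0)})\|=1$.

By induction, every vector available after $j$ evaluations is constant on $\{o,j+1,\dots,t+1\}$. Hence $v(t+1)=v(o)$. On the other hand, $v^*(t+1)-v^*(o)=(\gamma p)^t/(1-\gamma)$, which proves (i).

(ii) Let $r=0$, so that $v^*=0$. Take absorbing states $o,o'$ with $v^{(0)}(o)=0$ and $v^{(0)}(o')=1$. For each $\xi\in\{\pm1\}^{t+1}$, add a path $s_0^\xi,\dots,s_t^\xi$ with $v^{(0)}(s_j^\xi)=\xi_j$. Each state of the path advances with probability $p$ and moves to $o$ otherwise, except that the last state always moves to $o$.

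By induction, $v=f(\gamma P)v^{(0)}+a\mathbf 1$ for a scalar $a$ and a polynomial $f(x)=\sum_{j\le t}f_jx^j$ with $f(1)=1$. Let $\epsilon=\|v\|$. Comparing the values at $o'$ and at the states $s_0^\xi$ with $v(o)=a$ gives
$$|f(\gamma)|\le2\epsilon,\qquad\sum_j|f_j|(\gamma p)^j\le2\epsilon.$$
Using $t/\tau_0\le2^{t/\tau_0}$, we obtain
$$1=f(\gamma)+\sum_jf_j(1-\gamma^j)\le2\epsilon\big(1+t(1-\gamma)(\gamma p)^{-t}\big)\le2\epsilon\big(1+\tau_0(1-\gamma)32^{t/\tau_0}\big).$$
Since $\|v^{(0)}\|=1$, this proves (ii).

(iii) Take states $o,0,1,\dots,t$. The states $o$ and $0$ are absorbing, with rewards $1$ and $0$, respectively. Put $d_i=\gamma^i(1-i/(2t))$. At a state $i\ge1$, one action earns $1$ and moves to $i-1$. The other earns $1-d_i/(1-\gamma)$ and moves to $o$.

Since $d_i<\gamma d_{i-1}$, the Bellman equation is solved by $v^*(o)=1/(1-\gamma)$ and $v^*(i)=(1-d_i)/(1-\gamma)$, and only the second action is optimal.

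Let $v^{(0)}=0$, so that $\|B(v^{(0)})\|=1$. If a vector is constant on $\{o,j,\dots,t\}$, then the first action is greedy at every $i>j$. Its residual is therefore constant on $\{o,j+1,\dots,t\}$. By induction, $v(t)=v(o)$, whereas $v^*(o)-v^*(t)=\gamma^t/(2(1-\gamma))$. ∎

Parts (i) and (ii) match the corresponding parts of Theorem 1 with $k=180\tau_0$, up to absolute constants in the exponent and the prefactor. If instead $\gamma<1-1/\tau_0$, the first example gives the factor $(\gamma p)^t\ge\gamma^{2t}$. In that range VI is already optimal up to a constant in the exponent.

## 7 Related work

The closest result on rates is that of Zurek and Chen [12]. For weakly communicating average-reward MDPs, they derive linear convergence from an error bound called Bellman sharpness. Their iteration count is quadratic in the sharpness constant for relaxed VI and linear for restarted Halpern iteration. The costs $\tau^2$ and $\tau$ for our short and long windows parallel these two counts, and combining averaging with an error bound is also their strategy. They bound the sharpness constant by a deviation-matrix norm in the unichain case, while their general weakly communicating bound depends on a reward gap. Lemmas 2, 6 and 7 give reward-independent estimates with no assumption on the chain structure.

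For multichain MDPs, Schweitzer and Federgruen [15] proved that undiscounted VI is asymptotically geometric whenever it converges. Lee and Ryu [13] and Zurek and Chen [14] obtained $O(1/t)$ bounds. The parameters in [14] can be much smaller than $\tau$, so those bounds can be better at low accuracy. The idea of first estimating the drift and then using it in a second phase appears in [14]. For deterministic transitions, Madani, Thorup and Zwick [18] solve the discounted problem exactly by running VI, extrapolating state by state, and running VI again. Algorithm 1 follows that outline for stochastic transitions, with weights shared by all states.

Cancelling the dominant error mode is a classical idea [8–10], developed further in deflated dynamics VI [11]. Averaging recent values appears in Averaged-DQN [19], and mixing only at periodic times appears in the periodic Pulay method [20]. The contribution here is the proof that these operations give an optimal global rate for the Bellman optimality equation on every finite MDP.

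For least-residual Anderson mixing, global convergence is known with safeguards [21, 22]. With depth one, it is also known for Hilbert-space contractions whose constant is below $(3+2\sqrt5)/11$ [23]. Lerman and Zhang [24] characterize when a finite window beats the contraction factor of an affine map in an inner-product norm. They show that short windows can reproduce the plain iteration on periodic chains, and Proposition 1 is a maximum-norm counterpart of that observation.

## 8 Conclusion

With scheduled weights, the A2VI update converges globally on every finite MDP at a linear rate governed by the Cesàro mixing time. A window of two already removes the dependence on the discount factor, and a window proportional to $\tau$ attains the optimal order among span methods. The results are theoretical, and the numerical constants are large and have not been optimized. They do not decide whether the unmodified rule (4) with unrestricted weights converges globally.

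## References

1. Puterman M L. Markov Decision Processes: Discrete Stochastic Dynamic Programming. New York: Wiley, 1994
2. Anderson D G. Iterative procedures for nonlinear integral equations. J ACM, 1965, 12: 547–560
3. Walker H F, Ni P. Anderson acceleration for fixed-point iterations. SIAM J Numer Anal, 2011, 49: 1715–1735
4. Geist M, Scherrer B. Anderson acceleration for reinforcement learning. 2018. ArXiv:1809.09501
5. Li Y J. Accelerated value iteration via Anderson mixing. Sci China Inf Sci, 2021, 64: 222105
6. Goyal V, Grand-Clément J. A first-order approach to accelerated value iteration. 2019. ArXiv:1905.09963
7. Lee J, Ryu E K. Accelerating value iteration with anchoring. 2023. ArXiv:2305.16569
8. MacQueen J. A modified dynamic programming method for Markovian decision problems. J Math Anal Appl, 1966, 14: 38–43
9. Morton T E, Wecker W E. Discounting, ergodicity and convergence for Markov decision processes. Manage Sci, 1977, 23: 890–900
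10. Bertsekas D P. Generic rank-one corrections for value iteration in Markovian decision problems. Oper Res Lett, 1995, 17: 111–119
11. Lee J, Rakhsha A, Ryu E K, et al. Deflated dynamics value iteration. 2024. ArXiv:2407.10454
12. Zurek M, Chen Y. Optimal model-free learning in average-reward MDPs via Bellman sharpness. 2026. ArXiv:2612.02786
13. Lee J, Ryu E K. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. 2025. ArXiv:2504.09913
14. Zurek M, Chen Y. Faster fixed-point methods for multichain MDPs. 2025. ArXiv:2506.20910
15. Schweitzer P J, Federgruen A. Geometric convergence of value-iteration in multichain Markov decision problems. Adv Appl Probab, 1979, 11: 188–217
16. Cominetti R, Soto J A, Vaisman J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J Math, 2014, 199: 757–772
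17. Dynkin E B, Yushkevich A A. Markov Processes: Theorems and Problems. New York: Plenum, 1969
18. Madani O, Thorup M, Zwick U. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. ACM Trans Algorithms, 2010, 6: 33
19. Anschel O, Baram N, Shimkin N. Averaged-DQN: variance reduction and stabilization for deep reinforcement learning. In: Proceedings of International Conference on Machine Learning, 2017
20. Banerjee A S, Suryanarayana P, Pask J E. Periodic Pulay method for robust and efficient convergence acceleration of self-consistent field iterations. Chem Phys Lett, 2016, 647: 31–35
21. Zhang J, O'Donoghue B, Boyd S. Globally convergent type-I Anderson acceleration for non-smooth fixed-point iterations. 2018. ArXiv:1808.03971
22. Bian W, Li Z. A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems. 2026. ArXiv:2609.28950
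23. Quartz T, Liu J, De Sterck H. On the global convergence of Anderson acceleration. 2026. ArXiv:2612.02735
24. Lerman G, Zhang T. When windowed Anderson acceleration converges faster. 2026. ArXiv:2610.30073
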